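# Size Dependence of Multi-Agent Learning: Stability Sets and Undecidability in Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Given enough exploration, Q-Learning converges on a network of bounded degree however many agents it contains. Much less is known about the true stability boundary, which simulations on rings suggest is also insensitive to the number of agents. We place one two-player game on every edge of a line and determine which sets of population sizes can be those on which Q-Learning converges. When the outcome is required to tolerate small errors in the rewards, these are exactly the sets decidable in linear space. For example, there is a game in which learning is globally stable precisely when the number of agents is prime. We also show that no algorithm can approximate the stability boundary for arbitrarily many agents. It is undecidable whether a game is stable on all lines and odd rings at every positive exploration rate, or fails to converge on all large lines and rings from all but an exponentially small fraction of initial conditions.

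## 1 Introduction

A central question in multi-agent learning is whether a system which converges with a few agents still converges with many. When all agents interact, the evidence is discouraging: chaos becomes more common in random games as players are added (Sanders et al., 2018).

Hussain et al. (2023) showed that a sparse network changes this picture. They proved that Q-Learning converges to a unique equilibrium once exploration exceeds a bound which depends only on the pairwise payoffs and the maximum degree. They then fixed a two-player game, increased the number of agents, and measured the actual stability boundary. On a ring it did not move. They asked for a tighter description of how the payoffs determine this boundary.

This leaves two questions. Below the sufficient exploration rate, how can stability depend on the number of agents? And can the least exploration which suffices for every number of agents be found from the payoffs?

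**Model and Contributions.** We study both questions for Q-Learning on lines and rings, with the same game on every edge.

Our main result answers the first question for lines. We call the set of population sizes at which learning always converges the *stability set* of the game. We prove that the stability sets which are robust to small errors are exactly the sets whose membership problem for $N$ can be solved with $O(N)$ bits of memory.

Our second result answers the other question in the negative. No algorithm separates games which need no minimum level of exploration from games which need a great deal, even when learning starts from random initial conditions. Consequently no computable condition on the payoffs can be both necessary and sufficient for stability with arbitrarily many agents. Both constructions apply to the discrete-time algorithm as well as to its continuous-time limit.

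**Related Work.** Q-Learning converges at every positive exploration rate in network zero-sum games (Leonardos et al., 2021). For general payoffs, the condition of Hussain et al. (2023) has been refined using the spectrum of the network (Hussain et al., 2024; Leonte et al., 2025), and Wang (2026) studies spectral thresholds for logit fixed points. Stability boundaries of large random games have been derived by methods from statistical physics (Sanders et al., 2018; Chan and Galla, 2026). To our knowledge, the possible dependence on $N$ for a fixed game has not been characterised.

The closest result on learning in games is that of Andrade et al. (2022). They show that replicator dynamics can simulate a Turing machine from an exactly specified initial point, so that reachability is undecidable. Global stability is undecidable for saturated linear systems (Blondel et al., 2001) and polynomial vector fields (Shevchenko et al., 2026). Those results concern a single system with exact real arithmetic. Ours concern the number of agents and persist under errors of a fixed size. Continuous-time neural networks can compute from prepared initial states (Šíma and Orponen, 2003), whereas we must control every initial state and every exploration rate.

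For finite-state systems, deciding convergence can be PSPACE-complete (Jaggard et al., 2015), and questions about all system sizes are undecidable (Apt and Kozen, 1986; Mazoyer and Rapaport, 1999). We borrow several ideas from neighbouring fields. Using the size of a homogeneous chain as the input to a computation, and detecting its ends by local terms, follows Gottesman and Irani (2009). Bausch et al. (2020) construct spin chains whose behaviour changes at an uncomputable size. Jeandel and Vanier (2015) characterise periods of tilings by complexity classes. Phase counters for asynchronous simulation go back to Nakamura (1974), and the use of discretisation to decide robust properties follows Asarin and Bouajjani (2001).

## 2 Preliminaries

We describe the games in Section 2.1, the learning dynamics in Section 2.2, and the model of computation in Section 2.3.

### 2.1 Game Model

An *edge game* is a pair $(A,B)$ of real $n\times n$ matrices. There are $N\ge4$ agents, and the strategy $\mathbf x_k$ of agent $k$ is a probability vector on $n$ actions. Agent $k$ has reward vector and payoff

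$$r_k(\mathbf x)=A\mathbf x_{k+1}+B\mathbf x_{k-1},\qquad u_k(\mathbf x)=\langle \mathbf x_k,r_k(\mathbf x)\rangle .$$

On the *ring*, indices are taken modulo $N$. On the *line*, the terms involving $\mathbf x_0$ and $\mathbf x_{N+1}$ are omitted.

**Definition 2.1 (Quantal Response Equilibrium).** For an exploration rate $T>0$, let $\sigma(q)_i=e^{q_i/T}/\sum_je^{q_j/T}$. A joint strategy $\bar{\mathbf x}$ is a *Quantal Response Equilibrium* (QRE) if $\bar{\mathbf x}_k=\sigma(r_k(\bar{\mathbf x}))$ for all $k$.

### 2.2 Learning Model

Each agent keeps a vector $Q_k\in\mathbb R^n$ and plays $\mathbf x_k=\sigma(Q_k)$. With learning rate $\alpha$, the Q-Learning algorithm is

$$Q_k(\ell+1)=(1-\alpha)Q_k(\ell)+\alpha\, r_k(\mathbf x(\ell)).\tag{1}$$

Its continuous-time limit is

$$\dot Q_k=r_k(\mathbf x)-Q_k.\tag{2}$$

After a rescaling of time by $T$, the strategies generated by (2) are exactly the interior solutions of the Q-Learning dynamics (Sato and Crutchfield, 2003):

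$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$

A *trajectory* is a solution of (2), and its rest points correspond to the QRE. An *$\varepsilon$-trajectory* solves (2) with an arbitrary measurable error, of absolute value at most $\varepsilon$, added to each reward. Such errors include small changes to the payoffs which differ from edge to edge. We measure failure to converge by the *oscillation*

$$\operatorname{osc}(\mathbf x)=\max_{k,i}\Big(\limsup_{t\to\infty}x_{ki}(t)-\liminf_{t\to\infty}x_{ki}(t)\Big).$$

In a *random initial condition*, the strategies $\mathbf x_k(0)$ are independent and uniform on the simplex.

**Proposition 2.2 (Hussain et al., 2023).** *Let $\delta_S=\|A+B^\top\|_2$. If $T>\delta_S$, then on every line and ring all trajectories converge to a unique QRE.*

### 2.3 Automata and Linear Space

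A set of integers is *decidable in linear space* if a deterministic Turing machine decides membership of $N$ using $O(N)$ tape cells. The bound is linear in $N$ itself, not in its number of digits.

We use automata in which the odd and even cells take turns to update.

**Definition 2.3 (Checkerboard Automaton).** A *checkerboard automaton* has a finite alphabet $\Sigma$, whose symbols each have type L, I or R, and a partial map

$$f:(\Sigma\cup\{\#\})\times\Sigma\times(\Sigma\cup\{\#\})\to\Sigma .$$

Whenever $f(a,b,c)$ is defined, it has the type of $b$. Moreover, $a=\#$ exactly when this type is L, and $c=\#$ exactly when it is R.

A *run of width* $w\ge2$ is an array $c(k,h)\in\Sigma$, indexed by $1\le k\le w$ and all $h\ge h_0$ with $h\equiv k\pmod 2$, such that

$$c(k,h)=f\big(c(k-1,h-1),\,c(k,h-2),\,c(k+1,h-1)\big)\tag{3}$$

for $h\ge h_0+2$. Here $c(0,\cdot)=c(w+1,\cdot)=\#$. A width is *immortal* if it admits a run.

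**Lemma 2.4.** *If $U\subseteq\{2,3,\dots\}$ is decidable in linear space, then $U$ is the set of immortal widths of a checkerboard automaton. The automaton can be computed from a machine deciding $U$ and its space bound.*

This is a standard clocking argument, which we give in the Appendix.

## 3 Stability of Q-Learning with Many Players

We first make precise what it means for stability to depend on the number of agents.

**Definition 3.1 (Stability Set).** Fix an edge game and an exploration rate. The *stability set* $S$ consists of those $N\ge4$ for which every trajectory on the line with $N$ agents converges. It is *robust* if there are $\varepsilon,\gamma>0$, independent of $N$, such that:

- for $N\in S$, every $\varepsilon$-trajectory has oscillation at most $\gamma$;
- for $N\notin S$, there is an initial condition from which every $\varepsilon$-trajectory has oscillation at least $2\gamma$.

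Robustness says that the two outcomes can be told apart at a fixed precision. For a game with $n$ actions, write $T_0=1/(4\ln n)$.

**Theorem 3.2.** *A set $S\subseteq\{4,5,\dots\}$ is the robust stability set of some edge game, at some exploration rate, if and only if it is decidable in linear space.*

*For any such $S$, the game can be chosen to have integer payoffs and the following properties on the line.*

1. *For every $N$ and every $T>0$ there is exactly one QRE, and it is locally asymptotically stable.*
2. *If $N\in S$, every trajectory converges to this QRE, for every $T>0$.*
3. *If $N\notin S$ and $T\le T_0$, a non-empty open set of initial conditions gives oscillation at least $1/2$.*
4. *At every $T\le T_0$, the stability set equals $S$ and is robust.*

The open set in part 3 may be small. The next theorem treats typical initial conditions, and includes rings.

**Theorem 3.3.** *From a Turing machine $\mathcal M$, one can compute an edge game with integer payoffs and the following properties. Let $N_{\mathcal M}\le\infty$ be the running time of $\mathcal M$ on the empty input.*

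1. *On every line and every odd ring with $N<N_{\mathcal M}$, all trajectories converge to a unique QRE, for every $T>0$.*
2. *If $N_{\mathcal M}=\infty$ and $T>0$, a random initial condition on an even ring converges with probability at least $1-Ce^{-cN}$.*
3. *If $N_{\mathcal M}<\infty$ and $T\le T_0$, a random initial condition on any line or ring converges with probability at most $Ce^{-cN}$.*

*The constants $C,c>0$ depend only on $\mathcal M$ and $T$.*

The proofs are in the Appendix, and we outline them here. The game has idle actions and *tiles*, each of which records one transition of an automaton and a phase. A tile competes with idling only if it agrees with the recent play of the neighbours, and some of that play is one phase older. A group of agents can therefore keep playing tiles only by continuing to advance the automaton.

Two facts need proof. First, a run of the automaton sustains itself indefinitely, although there is no shared clock and the agents never completely forget old play. Second, nothing else can sustain itself, including mixtures of inconsistent computations. For this we show that surviving play defines a sequence of legal configurations. If the automaton has no run, these carry a height with finitely many values, and a tile of least height has no older neighbour. Once the tiles disappear, the dynamics contract. For the converse in Theorem 3.2, robustness lets us replace each agent by a finite-state approximation.

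Define the *stability boundary* $T^*(A,B)$ as the supremum of the rates $T$ at which some trajectory on some line fails to converge, with $\sup\emptyset=0$. Proposition 2.2 gives $T^*\le\delta_S$.

**Corollary 3.4.** *No algorithm, given integer matrices $A,B$, distinguishes $T^*=0$ from $T^*\ge1$. Hence $T^*$ cannot be approximated within any additive constant or any constant factor. The same holds for odd rings in place of lines. On rings of all sizes, it is undecidable whether the probability of convergence at $T=1$ tends to one or to zero as $N\to\infty$.*

*Proof.* Multiplying the payoffs, the Q-values and $T$ by the same number leaves the strategies unchanged. Multiply the game of Theorem 3.3 by an integer greater than $1/T_0$. Each pair of alternatives then corresponds to whether $\mathcal M$ halts. Further scaling makes the additive gap as large as desired. ∎

**Remark 3.5.** Parts 1–3 of both theorems also hold for the algorithm (1), with any learning rate $0<\alpha\le1/n$. The proofs cover both settings.

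**Discussion.** Above $\delta_S$, the number of agents on a line has no effect on convergence. Theorem 3.2 shows that below it, the only restriction on a robust effect is that $N$ agents hold $O(N)$ bits at fixed precision. In particular, adding an agent can destroy stability and adding another can restore it, infinitely often. Neither counting equilibria nor linearising around them detects this, because the QRE is unique and locally stable throughout.

Corollary 3.4 limits the search for a tighter replacement for $\delta_S$. Bounds can be improved for particular classes of games. However, every computable upper bound on $T^*$ is positive on some game which converges at all exploration rates.

## 4 Examples

Our games have too many actions for useful simulation, so we illustrate the theorems through their exact consequences.

**Prime Game.** Primality is decidable in linear space. There is therefore one edge game which, at small exploration rates, is globally stable on the line with $N\ge4$ agents exactly when $N$ is prime.

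**A Hard Stability Set.** By padding, there is an EXPSPACE-complete set of binary strings $z$ which is decidable in space $O(2^{|z|})$. Let $S$ consist of the integers $N\geq 4$ whose binary expansion is $1z$ for such a string. Theorem 3.2 gives a fixed game for which deciding stability, given $N$ in binary, is EXPSPACE-complete.

**Late Instability.** When $\mathcal M$ halts, the game of Theorem 3.3 has a first unstable line, with at least $N_{\mathcal M}$ agents. The size of this line is not bounded by any computable function of the payoffs, since such a bound would decide halting. Thus no computable amount of testing on small networks justifies extrapolation to all sizes.

**Unprovable Stability.** Let $\mathcal M$ search for a contradiction in ZFC. If ZFC is consistent, the resulting game has $T^*=0$. By Gödel's second incompleteness theorem, ZFC does not prove this.

## 5 Conclusion

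We have characterised the robust ways in which convergence of Q-Learning on a line can depend on the number of agents. We have also shown that the exploration needed for arbitrarily many agents cannot be computed, or even approximated, from the pairwise game.

Two limitations suggest further work. The constructions use very many actions, and we do not know how few suffice. In addition, our convergence statement for even rings concerns random initial conditions only, and we do not characterise the stability sets of rings.

## Appendix A. Proofs of Theorems 3.2 and 3.3

### A.1 Preliminaries

*Proof of Lemma 2.4.* By tape compression, there is a machine which starts on a blank tape of exactly $w$ cells, can sense the two ends, and decides whether $w\in U$. It takes fewer than $b^w$ steps, for a computable integer $b$.

Build a second machine with two tracks. One holds a configuration of the first machine, and the other holds a counter with $w$ digits in base $b$. It repeats the following round.

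- If the first track does not have exactly one head, or is rejecting, it stops.
- If the first track is accepting, it restores the initial configuration and sets the counter to zero.
- Otherwise it simulates one step and increments the counter. It stops if the step is impossible or the counter overflows.

Implement a round as a fixed finite sequence of one-directional sweeps. From any configuration, the second machine then stops or begins a new round. An infinite execution must reset infinitely often, and between consecutive resets it performs the genuine computation. So some configuration has an infinite execution exactly when $w\in U$.

We encode this machine as follows. A symbol consists of a type, a tape letter and a marker. The marker is a state $q$, or an arrow $\triangleright$ or $\triangleleft$ pointing towards the head. Type L symbols never carry $\triangleleft$, and type R symbols never carry $\triangleright$.

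To *retire* a symbol carrying a state, write the letter prescribed by its transition and replace the state by the arrow of the move. This is undefined if the machine stops or leaves the tape. Retiring does not change a symbol carrying an arrow.

To compute $f(a,b,c)$, check the type conditions and retire $b$, obtaining $b'$. Require each marker pair in $(a,b')$ and $(b',c)$ which does not involve $\#$ to be $\triangleright\triangleright$, $\triangleright q$, $q\triangleleft$ or $\triangleleft\triangleleft$. If a neighbour carries a state whose transition moves to this cell, give $b'$ the resulting state. Output $b'$.

In a run, retiring all cells about to be updated gives the marker pattern $\triangleright^*q\,\triangleleft^*$, and hence a configuration of the machine. The same decoding one step later gives its successor. Conversely, an infinite execution gives a run if we first update the parity class not containing the head. ∎

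### A.2 The Game

Fix a checkerboard automaton. A *tile* $s$ consists of a phase $p(s)\in\mathbb Z/100\mathbb Z$ and entries $s^\leftarrow,s^\downarrow,s^\rightarrow$ for which

$$s^\uparrow:=f(s^\leftarrow,s^\downarrow,s^\rightarrow)$$

is defined. Its type is the common type of $s^\downarrow$ and $s^\uparrow$. It has a *left link* unless its type is L, and a *right link* unless its type is R. Every tile has at least one link.

For a tile $s$ with a tile $v$ on its right, write

$$s\nearrow v\quad\text{if}\quad p(v)=p(s)+1,\quad v^\leftarrow=s^\uparrow,\quad v^\downarrow=s^\rightarrow,$$

$$s\searrow v\quad\text{if}\quad p(v)=p(s)-1,\quad v^\leftarrow=s^\downarrow,\quad v^\uparrow=s^\rightarrow.$$

In either case the tiles *fit*, and the one whose phase is one less *supports* the other. Fitting tiles are linked towards each other, and each determines the type of the other.

A run gives tiles $s_k^h$, with phase $h$ and with the three arguments of (3) as entries. They satisfy $s_k^h\nearrow s_{k+1}^{h+1}$ and $s_k^h\searrow s_{k+1}^{h-1}$.

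Let $m$ be the number of tiles. For the automata above, $m\ge100$. Put

$$\kappa=(2m)^6,\qquad \tau=2/\kappa,\qquad \eta=\kappa^{-4}.$$

The actions are the tiles and three classes $O,O_L,O_R$ of *idle* actions, each of size $m\kappa^4$. In particular, $n\ge1/\eta$.

On a side where $s$ has a link, a neighbour's action *clashes* with $s$ unless it is a tile which fits $s$. For a side without a link we use one of two rules.

- In the *free game*, nothing clashes.
- In the *anchored game*, everything outside $O_L$ clashes on the left, and everything outside $O_R$ clashes on the right.

For a tile $s$ and an action $j$ of the right neighbour, set

$$A_{sj}=-1+\kappa^2\,\mathbf 1[j\text{ supports }s]-\kappa^3\,\mathbf 1[j\text{ clashes with }s].$$

Define $B_{sj}$ by the same formula for the left neighbour. The rows of idle actions are constant:

$$(A_{ij},B_{ij})=\begin{cases}(0,0)&i\in O,\\ (\kappa^2,\,-\kappa^2-1)&i\in O_L,\\ (-\kappa^2-1,\,\kappa^2)&i\in O_R.\end{cases}$$

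The *home* class of an agent with two neighbours is $O$, with reward $0$. The home classes of the left and right ends of a line are $O_L$ and $O_R$, with reward $\kappa^2$. Every other idle action earns at least $1$ less than a home action.

### A.3 Averaged Strategies

In Sections A.3–A.5 we consider either an $\varepsilon$-trajectory with $\varepsilon\le1/8$, or the algorithm (1) with $\alpha\le1/n$. In the latter case we hold $Q$ and $\mathbf x$ constant on consecutive time intervals of length $-\ln(1-\alpha)$. Differential inequalities are understood almost everywhere.

Choose any joint strategy $\mathbf y(0)$ and define

$$\dot{\mathbf y}=\mathbf x-\mathbf y,\qquad R_k=r_k(\mathbf y).$$

The word *mass* will always refer to $\mathbf y$, and *probability* to $\mathbf x$. Agent $k$ is *accurate* when $\|Q_k-R_k\|_\infty\le1/4$.

**Lemma A.1.** *Every agent is accurate at all sufficiently late times. If $\|Q_k(0)-R_k(0)\|_\infty\le1/8$, then agent $k$ is always accurate.*

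*Proof.* In continuous time, $\xi=Q_k-R_k$ satisfies $\dot\xi=\zeta-\xi$, where $\zeta$ is the reward error. In discrete time, $\xi$ is multiplied by $1-\alpha$ from the start of one interval to the start of the next. Within an interval, each $\mathbf y_j$ moves by at most $2\alpha$ in $\ell_1$. Payoffs are bounded by $2\kappa^3$, so $R_k$ moves by at most $8\alpha\kappa^3\le8/\kappa<1/8$. ∎

A tile $s$ is *open* for agent $k$ if $R_{ks}$ exceeds the home reward minus $1$, and *closed* otherwise. All tiles are closed for the ends of a line. For any other agent,

$$R_{ks}=-2+\kappa^2\cdot\text{support}-\kappa^3\cdot\text{clash},\tag{4}$$

where *support* and *clash* are the masses of the supporting and clashing actions, summed over both neighbours.

**Lemma A.2.**

1. *An open tile has support greater than $\kappa^{-2}$ and clash less than $\tau$.*
2. *For every $T>0$, an accurate agent gives total probability at most $\eta$ to closed tiles.*
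3. *If $T\le T_0$, an accurate agent $k$ gives total probability at most $\eta$ to the actions $i$ with $R_{ki}\le\max_jR_{kj}-1$.*

*Proof.* Part 1 follows from (4), since support is at most $2$. The Q-value of a closed tile is at least $1/2$ below those of all $m\kappa^4$ home actions. Its probability is therefore at most $e^{-1/(2T)}/(m\kappa^4)$, which gives part 2. In part 3 the total is at most $ne^{-1/(2T)}\le1/n\le\eta$. ∎

For an edge $(k,k+1)$, let $\rho$ be the mass of right-linked tiles in $\mathbf y_k$, and $\lambda$ the mass of left-linked tiles in $\mathbf y_{k+1}$. The edge is *cut* when $\rho,\lambda<1-\tau$.

**Lemma A.3.** *Suppose both agents of an edge are accurate from time $t$ onwards. If the edge is cut at time $t$, it stays cut, and all tiles linked across it stay closed. If $\min(\rho(t),\lambda(t))<1-2\tau$, the edge is cut at time $t+\ln2$.*

*Proof.* When $\lambda\le1-\tau$, every right-linked tile of agent $k$ is closed, so $\dot\rho\le\eta-\rho$. The symmetric statement also holds. Hence on a cut edge neither mass can be the first to return to $1-\tau$.

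Suppose $\rho(t)<1-2\tau$. Since $1-\rho$ decays at rate at most one, $\rho<1-\tau$ throughout $[t,t+\ln2]$. It follows that $\lambda(t+\ln2)\le1/2+\eta<1-\tau$. The other case is symmetric. ∎

### A.4 Convergence

A *front* of width $w\ge2$ is a sequence of tiles $F=(s_1,\dots,s_w)$ in which consecutive tiles fit, $s_1$ has type L and $s_w$ has type R. *Heights* for $F$ are integers $h_1,\dots,h_w$ which increase by one across each $\nearrow$ and decrease by one across each $\searrow$.

If two fronts differ only at position $k$, then heights for one can be extended to the other without changing them away from $k$. Indeed, for an interior position, $h_{k+1}-h_{k-1}\in\{0,\pm2\}$ is determined by the phases of the unchanged tiles.

**Lemma A.4.** *If $w$ is not immortal, one can assign heights $H_1(F),\dots,H_w(F)$ to every front of width $w$ so that changing one tile never changes the heights at other positions.*

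*Proof.* Choose heights with $h_k\equiv k\pmod2$ and set $c(k,h_k)=s_k^\uparrow$. Compute the cells $c(k,h)$ with $h>h_k$ using (3). Every input lies on or above the front. Declare a cell undefined if an input, or the value of $f$, is undefined.

Since there is no run, there is a least level $e$ containing an undefined cell. Set $H_k(F)=h_k-e$. This does not depend on the initial choice of heights.

Let $F'$ differ from $F$ only at $k$, where it has tile $s_k'$, and choose heights which agree away from $k$. We show that $e$ is the same for both.

Suppose $h'_k=h_k$. If some neighbour is higher, it determines $s_k^\uparrow$. If all neighbours are lower, they determine the three entries of $s_k$, apart from a $\#$ at an end. In both cases $(s'_k)^\uparrow=s_k^\uparrow$, so the computations coincide.

Otherwise we may assume $h'_k=h_k+2$, and all neighbours have height $h_k+1$. The fitting rules give $(s'_k)^\downarrow=s_k^\uparrow$, and the side entries of $s'_k$ are $c(k\pm1,h_k+1)$. Thus the cell $c(k,h_k+2)$ computed from $F$ is defined and equals $(s'_k)^\uparrow$. The two computations again have the same undefined cells. ∎

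**Proposition A.5.** *Let $T>0$. Suppose the network is a line or an odd ring, or that some edge is cut at all late times. Suppose also that one of the following holds.*

1. *The game is free, and no width $w\le N$ is immortal.*
2. *The game is anchored, the network is a line, and $N-2$ is not immortal.*
3. *The trajectory is a rest point of (2), and $\mathbf y=\mathbf x$.*

*Then at all sufficiently late times, every tile is closed for every agent.*

*Proof.* By Lemmas A.1 and A.3, every edge is either eventually cut or *intact*, meaning that $\rho,\lambda\ge1-2\tau$ at all late times. If no edge is intact we are done, since every tile has a link.

Otherwise let $I$ be the set of agents in a connected component of intact edges. Each agent in $I$ keeps mass at least $1-2\tau$ on tiles. By Lemma A.2(2), it has open tiles at arbitrarily late times. In particular it is not an end of a line.

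*Step 1: the agents in $I$ hold a front.* Call a tile *heavy* for an agent if its mass is at least $\kappa^{-1/3}$. At late times, a heavy tile is linked across every intact edge at its agent, because $2\tau<\kappa^{-1/3}$. It is not linked across a cut edge, because such tiles eventually have total mass below $2\eta$.

For an intact edge $(k,k+1)$, let $E=\sum y_{ks}\,y_{k+1,v}$, summed over right-linked $s$ and left-linked $v$ which do not fit. By parts 1 and 2 of Lemma A.2,

$$\dot E=\sum x_{ks}\,y_{k+1,v}+\sum y_{ks}\,x_{k+1,v}-2E\le2(\tau+\eta)-2E .$$

So eventually $E<2\tau<\kappa^{-2/3}$, and all heavy tiles on the two sides of the edge fit.

Fitting tiles have phases of opposite parity, so the edges of an odd ring cannot all be intact. Under our hypotheses, $I$ is therefore a segment of some width $2\le w\le N$. At late times, every choice of one heavy tile per agent of $I$ is a front. Let $F(t)$ be the front of heaviest tiles, with a fixed rule for ties. Each of these has mass at least $1/(2m)=\kappa^{-1/6}$.

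Now let $s$ be open for $k\in I$ at a late time $t$. It has a link, necessarily across an intact edge. Its clash is less than $\tau$, so it fits the heavy tiles across each of its links. It therefore has the same type, and the same links, as the heavy tiles of $k$. Substituting $s$ at position $k$ in $F(t)$ gives a front, which we denote by $F(t;k,s)$.

*Step 2: these fronts have consistent heights.* In case 1, Lemma A.4 applies directly.

In case 2, the first agent of $I$ has open tiles of type L at arbitrarily late times. At those times its left neighbour has mass greater than $1-\tau$ on $O_L$. An accurate agent other than the left end gives probability at most $1/2$ to $O_L$, because its home class has the same size and higher Q-values. So this neighbour is the left end of the line. The same holds on the right. Hence $w=N-2$, and Lemma A.4 applies.

In case 3, $F(t)$ is constant. Give it any heights, and give each $F(t;k,s)$ the heights which agree with these away from $k$.

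In every case define $H(t;k,s)=H_k(F(t;k,s))$. This function takes finitely many values.

*Step 3: heights change at bounded speed.* Suppose $0\le t-t'\le\frac16\ln\kappa$. Since $\dot{\mathbf y}\ge-\mathbf y$, the tiles of $F(t')$ are still heavy at time $t$. We can thus pass from $F(t')$ to $F(t)$ through fronts, changing each position at most once. This gives

$$|H_k(F(t))-H_k(F(t'))|\le2.\tag{5}$$

Moreover, height minus phase, taken modulo $100$, is the same at all positions of a front. It is preserved when one tile is changed. It is consequently a single constant for all the fronts $F(t)$ and $F(t;k,s)$ at late times.

*Step 4: there is no lowest open tile.* Let $s$ be open for $k\in I$ at a late time $t$. By Lemma A.2(1), some neighbour $j$ in the segment has mass greater than $\kappa^{-2}/2$ on tiles supporting $s$. If all those tiles had been closed for $j$ throughout $[t-3\ln\kappa,t]$, their mass would be at most $\kappa^{-3}+\eta<\kappa^{-2}/2$. So one of them, $v$, was open at some time $t'$ in this interval.

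By Step 3, $H(t;k,s)-H(t';j,v)\equiv1\pmod{100}$. The two substitutions each change a height by at most $2$, and adjacent heights differ by $1$. With eighteen applications of (5), this bounds the absolute value of the difference by $2+2+1+36=41$. Therefore

$$H(t';j,v)=H(t;k,s)-1 .$$

Applying this to the least value which $H$ takes at arbitrarily late times gives a contradiction. ∎

**Lemma A.6.** *For every $T>0$, on every line or ring, there is a locally asymptotically stable rest point $\bar Q$ with the following property. If all tiles are eventually closed along an $\varepsilon$-trajectory, then*

$$\limsup_{t\to\infty}\|Q(t)-\bar Q\|_\infty\le C_T\,\varepsilon,$$

*where $C_T$ does not depend on $N$. The same holds for (1), with $\varepsilon=0$.*

*Proof.* Let $D$ be the convex set of Q-values in which, for every agent, every tile is at least $1/2$ below every home action. If all agents are accurate and all tiles are closed, then $Q\in D$. On $D$, each agent gives tiles total probability at most $\eta e^{-1/(2T)}$.

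Write $\Phi(Q)=r(\mathbf x)$, where $\mathbf x_k=\sigma(Q_k)$. For $Q\in D$, each tile of an agent with two neighbours clashes with probability at least $1-\eta$. So $\Phi(Q)$ puts all tiles at least $1$ below the home actions, as it always does at the ends of a line. Since $\Phi$ is bounded, Brouwer's theorem gives a fixed point $\bar Q$ in the interior of $D$.

We have $\|\partial\mathbf x_j/\partial Q_{ji}\|_1\le2x_{ji}/T$. Each agent has at most two neighbours, and payoffs are bounded by $2\kappa^3$. On $D$, the derivative of $\Phi$ with respect to the tile coordinates therefore has $\ell_\infty$ operator norm at most

$$8\kappa^3\eta\,\frac{e^{-1/(2T)}}{T}\le\frac8\kappa\le\frac12 .$$

With respect to the idle coordinates, its norm is at most $8\kappa^3/T$.

The idle coordinates of $\Phi$ are constant. So the limiting error in the idle coordinates of $Q$ is at most $\varepsilon$. Variation of constants in (2) shows that the limiting error $d$ in the tile coordinates, which is finite, satisfies

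$$d\le d/2+(1+8\kappa^3/T)\,\varepsilon.$$

This proves the bound. Summing the recursion (1) gives the same inequality with $\varepsilon=0$.

Finally, $D\Phi(\bar Q)$ is block triangular with spectral radius at most $1/2$. This gives local asymptotic stability for both (1) and (2). ∎

### A.5 Oscillation

**Proposition A.7.** *Let $w$ be immortal and $T\le T_0$. Consider $w+2$ consecutive agents, labelled $0,\dots,w+1$. In the anchored game, assume that they form the whole line. There are vectors $Q^\circ_0,\dots,Q^\circ_{w+1}$ such that*

$$\|Q_k(0)-Q_k^\circ\|_\infty\le1/8\qquad(0\le k\le w+1)$$

*implies $\operatorname{osc}(\mathbf x)\ge1-2\eta$, whatever the initial conditions of the other agents.*

*Proof.* Fix a run of width $w$, with levels shifted so that its tiles $s_k^h$ exist for all $h\ge-1$ of the right parity. Call $1,\dots,w$ the *block*.

For $k$ in the block, concentrate $\mathbf y_k(0)$ on $s_k^{-1}$ if $k$ is odd and on $s_k^0$ if $k$ is even. Concentrate $\mathbf y_0(0)$ on $O_L$, $\mathbf y_{w+1}(0)$ on $O_R$, and the remaining averages on $O$. Set $Q_k^\circ=r_k(\mathbf y(0))$.

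By Lemma A.1, agents $0,\dots,w+1$ are always accurate. By Lemma A.3, the two edges leaving the block are always cut. In the anchored game, Lemma A.2(3) shows that agents $0$ and $w+1$ keep mass at least $1-\eta$ on their home classes. So in either game, the outer side of an end of the block contributes at most $\eta$ to the clash of a tile $s_k^h$.

We track the run using counters $h_k$, initially $1$ for odd $k$ and $0$ for even $k$. For neighbours $k,j$ in the block, define

$$a_{kj}=\text{mass of }s_j^{h_k-1}\text{ in }\mathbf y_j,\qquad e_{kj}=\text{mass of }\mathbf y_j\text{ outside }\{s_j^{h_k-1},s_j^{h_k+1}\}.$$

Let $a_k$ and $e_k$ be their sums over $j$. Increase $h_k$ by $2$ whenever $a_k$ falls to

$$\theta=\frac1{10\kappa}=\frac{\tau}{20}.$$

Initially $a_{kj}=1$ and $e_{kj}=0$. We claim that $a_k\geq\theta$ always holds, and that for all neighbours $k,j$ in the block:

- (G1) $|h_k-h_j|=1$;
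- (G2) $e_{kj}<a_{kj}/(4\kappa)+2\eta$;
- (G3) $a_{kj}>\tau$ whenever $h_j<h_k$.

*Step 1: what the agents play while these conditions hold.* Let $s$ be open for $k$. Its links lie within the block.

Suppose $s$ is supported by one of the tiles $s_j^{h_k\pm1}$ of a neighbour $j$. Then its phase, its entry $s^\downarrow$ and its entry facing $j$ agree with those of $s_k^h$, where $h$ is $h_k$ or $h_k+2$. In particular it has the same type as $s_k^h$.

If $s$ has no other link, its remaining entry is $\#$. If it is also linked to $j'$, then (G2) shows that one of $s_{j'}^{h_k\pm1}$ has mass greater than $1/3$, so $s$ fits that tile. By comparing phases, the tile is $s_{j'}^{h-1}$ or $s_{j'}^{h+1}$. Either forces the remaining entry to be $c(j',h-1)$. Thus $s=s_k^h$.

Every other open tile has support at most $e_k$. Hence every action other than $s_k^{h_k}$ and $s_k^{h_k+2}$ has $R$-value at most $\kappa^2e_k$. On the other hand, (4) and (G2) give

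$$R_{k,s_k^{h_k}}-\kappa^2e_k\ \ge\ -2+\kappa^2a_k-2\kappa^3e_k-\kappa^3\eta\ \ge\ \tfrac12\kappa^2a_k-3\ \ge\ \frac{\kappa}{20}-3\ \ge\ 1 .$$

The tile $s_k^{h_k+2}$ has clash at least $a_k$, so it is closed when $a_k\ge\tau$. Lemma A.2(3) now gives the following.

> (P) Agent $k$ gives probability at least $1-\eta$ to $\{s_k^{h_k},s_k^{h_k+2}\}$. If $a_k\ge\tau$, it gives probability at least $1-\eta$ to $s_k^{h_k}$.

If $h_j=h_k+1$, then $a_j\ge a_{jk}>\tau$ by (G3), so $j$ gives probability at least $1-\eta$ to $s_j^{h_k+1}$. If $h_j=h_k-1$, it gives probability at least $1-\eta$ to $\{s_j^{h_k-1},s_j^{h_k+1}\}$. Between increments of $h_k$, we therefore have

$$\dot e_{kj}\le\eta-e_{kj},\qquad \dot a_{kj}\ge-a_{kj}.\tag{6}$$

If $h_k$ is a local minimum of the counters, we also have

$$\dot a_k\le2\eta-a_k.\tag{7}$$

*Step 2: the conditions persist.* An increment requires $a_k=\theta<\tau$. By (G3), it occurs only at a local minimum. Adjacent counters cannot both be local minima, so (G1) is preserved.

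Just before an increment of $h_k$, (G2) gives $a_{kj}+e_{kj}\le2\theta$. Just after it,

$$a_{kj}\ge1-2\theta>0.9,\qquad e_{kj}\le2\theta<a_{kj}/(4\kappa).$$

So $z=e_{kj}-a_{kj}/(4\kappa)$ is negative initially and after each increment. Between increments, (6) gives $\dot z\le\eta-z$. Hence $z\le\eta$, which is stronger than (G2).

For (G3), a period during which $h_j<h_k$ begins at time zero or at an increment of $h_k$. It therefore begins with $a_{kj}>0.9$. Both counters are constant during the period, and $a_{kj}$ is the mass of $s_j^{h_j}$. By (P), this mass stays above $0.9$ as long as $a_j\ge\tau$.

Once $a_j\le\tau$, (G3) makes $h_j$ a local minimum, and it remains one until its next increment. By (7), that increment occurs within time $\ln21$, because $\tau/21+2\eta<\theta$. It ends the period. Thus $a_{kj}\ge0.9/21>2\tau$ throughout, which is stronger than (G3).

By (6), successive increments of one counter are at least $\ln(0.9/\theta)$ apart, so increments do not accumulate. The stronger bounds just obtained exclude a first time at which a condition fails.

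*Step 3: learning never settles.* A least counter is a local minimum, so by (7) it is eventually incremented. By (G1), all counters tend to infinity. After each increment of $h_k$, (P) shows that agent $k$ gives probability at least $1-\eta$ to $s_k^{h_k}$. Successive such tiles have different phases, and there are finitely many tiles. So the probability of some tile has upper limit at least $1-\eta$ and lower limit at most $\eta$. ∎

### A.6 Proofs of the Theorems

*Proof of Theorem 3.2.* Suppose $S$ is decidable in linear space. Apply Lemma 2.4 to $U=\{w\ge2:w+2\notin S\}$, and form the anchored game.

By Proposition A.5(3), all tiles are closed at every rest point. Lemma A.6 then shows that $\bar Q$ is the only rest point, and that it is locally asymptotically stable. This proves part 1.

If $N\in S$, then $N-2$ is not immortal, and part 2 follows from Proposition A.5(2) and Lemma A.6. If $N\notin S$, then $N-2$ is immortal, and part 3 follows from Proposition A.7.

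These arguments also apply to $\varepsilon$-trajectories. For $N\in S$ they bound the oscillation by $4C_T\varepsilon/T$. For $N\notin S$ they give an initial condition from which it is always at least $1/2$. Taking $\gamma=1/4$ and $\varepsilon$ sufficiently small proves part 4.

Conversely, let $S$ be a robust stability set of any edge game, with constants $\varepsilon,\gamma$. Choose an integer $L$ such that all rewards have absolute value at most $L-1$. Every trajectory enters the box $[-L,L]^{nN}$. On this box, the vector field $V$ of (2) is bounded by some $C$ and is $C$-Lipschitz in $\ell_\infty$, with $C$ independent of $N$.

Let $\beta$ be the reciprocal of a large integer. Define $\Psi(Q)$ by rounding each coordinate of $Q+\beta V(Q)$ towards zero to a multiple of $\beta^2$. Then $\Psi$ maps the box into a finite grid inside the box.

Interpolate an orbit of $\Psi$ linearly, with time step $\beta$. The result solves (2) with error at most $\beta+C(C+1)\beta$. Its oscillation exceeds that of the sampled sequence by at most $4(C+1)\beta/T$. Choose $\beta$, independently of $N$, so that the first quantity is at most $\varepsilon$ and the second is less than $\gamma$.

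We claim that $N\notin S$ exactly when some periodic orbit of $\Psi$ has a coordinate $x_{ki}$ taking two values more than $\gamma$ apart. If $N\in S$, robustness excludes such an orbit. If $N\notin S$, follow the exact trajectory from the initial condition in Definition 3.1 until it enters the box, and then follow the interpolated orbit of $\Psi$. This is an $\varepsilon$-trajectory, so its oscillation is at least $2\gamma$. It is eventually periodic, which gives the required orbit.

On the grid, each agent has a finite set of states which does not depend on $N$. Its update depends only on its own state and those of its neighbours. Both $\Psi$ and the comparison with $\gamma$ are thus given by fixed finite tables, even if the payoffs are not computable numbers. A grid point occupies $O(N)$ bits, as does a counter up to the number of grid points. Enumerating the grid points and following their orbits decides the claimed criterion in $O(N)$ space. ∎

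*Proof of Theorem 3.3.* The set $U=\{w\ge2:w\ge N_{\mathcal M}\}$ is decided in linear space by simulating $w$ steps of $\mathcal M$. Apply Lemma 2.4 and form the free game. This construction is effective.

If $N<N_{\mathcal M}$, no width $w\le N$ is immortal. Proposition A.5(1) and Lemma A.6 show that every trajectory on a line or odd ring converges to $\bar Q$, which is consequently the only rest point. This proves part 1.

For the remaining parts, note that adding a constant to all of an agent's initial Q-values does not affect any strategies. Requiring $Q_k(0)$ to lie within $1/8$ of a given vector, up to such a constant, therefore defines an event of positive probability for $\mathbf x_k(0)$.

For part 2, concentrate every $\mathbf y_k(0)$ on $O$, so that all edges are initially cut. If two adjacent agents both satisfy $\|Q_k(0)-R_k(0)\|_\infty\le1/8$, their edge stays cut by Lemmas A.1 and A.3. The trajectory then converges by Proposition A.5(1) and Lemma A.6. This event has a fixed positive probability for each of $N/2$ disjoint pairs, independently. The probability that it fails for all of them is exponentially small in $N$.

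For part 3, fix $w\in U$. The network contains $\lfloor(N-2)/(w+2)\rfloor$ disjoint groups of $w+2$ consecutive agents, none containing an end of the line. Each group satisfies the hypothesis of Proposition A.7 with the same probability $p>0$, independently. One such group prevents convergence. The probability of convergence is therefore at most

$$(1-p)^{\lfloor(N-2)/(w+2)\rfloor}\le Ce^{-cN}.\qquad∎$$
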